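# SHARP RATES FOR THE VARIANCE REDUCTION OF HAMILTONIAN MONTE CARLO VIA AN APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be a density on $\mathbb R^d$ and $f$ a function whose mean is estimated by Metropolized Hamiltonian Monte Carlo. Su and Yao (2025) proved that the control variates obtained from a finite-state approximation of the Poisson equation have asymptotic variance tending to zero, and asked for the rate. We show that, for Lipschitz $f$, the variance is always bounded by a power of the mesh. The power is two in the absence of leapfrog resonance, in particular for short trajectories. For such samplers with smooth potentials we find the exact leading constant on cubic grids, and show that no step function does better while linear interpolation does. In contrast, three resonant leapfrog steps can make the power arbitrarily small. Finally, we give an explicit variant of the scheme which needs no inner simulation and has power two whether or not there is resonance.

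*Keywords:* Control variates; convergence rate; Markov chain Monte Carlo; Poisson equation; resonance

2020 Mathematics Subject Classification: Primary 60J05; Secondary 60J22, 65C05

## 1. Introduction and main results

Let $\pi\propto \mathrm e^{-U}$ be a probability density on $\mathbb R^d$, and suppose that $\pi(f)=\int f\,\mathrm d\pi$ is to be estimated from a Markov chain $(X_i)$ whose kernel $P$ preserves $\pi$. For any integrable $u$, the function $g=f+Pu-u$ has the same mean as $f$. The accuracy of $k^{-1}\sum_{i<k}g(X_i)$ is measured by the asymptotic variance
$$\sigma_\pi^2(g)=\operatorname{Var}_\pi(g)+2\sum_{j\ge1}\operatorname{Cov}_\pi(g,P^jg).$$
This vanishes when $u$ is a solution $\hat f$ of the Poisson equation
$$\hat f-P\hat f=f-\pi(f),\tag{1.1}$$
so approximate solutions give good control variates [4, 9]. We study how fast the variance decreases when $P$ is the Metropolized Hamiltonian Monte Carlo (MHMC) kernel and (1.1) is approximated on a partition of $\mathbb R^d$.

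### 1.1. Metropolized Hamiltonian Monte Carlo

Fix a step size $h>0$ and a number of steps $T\ge1$. One leapfrog step sends $(x,v)$ to $(x',v')$, where
$$x'=x+hv-\tfrac{h^2}{2}\nabla U(x),\qquad v'=v-\tfrac h2\big(\nabla U(x)+\nabla U(x')\big).$$
Let $\Phi$ be the $T$th iterate of this map and $q_t(x,v)$ the position after $t$ steps. Put $H(x,v)=U(x)+\|v\|^2/2$ and $\alpha=\min\{1,\mathrm e^{H-H\circ\Phi}\}$.

The MHMC algorithm [5] draws a momentum $\xi_i$ from the standard Gaussian law $\gamma$. It sets $X_{i+1}=q_T(X_i,\xi_i)$ with probability $\alpha(X_i,\xi_i)$, and $X_{i+1}=X_i$ otherwise. Its kernel $P=P_{h,T}$ is $\pi$-reversible, and
$$Pu=Ku+(1-\bar\alpha)u,\qquad Ku(x)=\int\alpha(x,v)\,u(q_T(x,v))\,\gamma(\mathrm dv),$$
where $\bar\alpha=K1>0$ is the mean acceptance probability.

### 1.2. The approximation scheme

An *allotment* is a finite Borel partition $G_0,\dots,G_m$ of $\mathbb R^d$ together with nodes $a_i\in G_i$. Let $Y$ be the set of nodes, and write $a(x)=a_i$ for $x\in G_i$. The scheme of Mijatović and Vogrinc [12] forms the stochastic matrix $Q(a_i,a_j)=P(a_i,G_j)$, with invariant law $\hat\pi$. It then solves $\hat f_Y-Q\hat f_Y=f-\hat\pi(f)$ on $Y$ and returns
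$$\tilde f=\hat f_Y\circ a,\qquad g=f+P\tilde f-\tilde f.\tag{1.2}$$

For Metropolis–Hastings chains with a positive, bounded, continuous proposal density, [12] shows that $\sigma^2_\pi(g)\to0$ as the allotment is refined. Under further regularity conditions, its Theorem 4.1 gives an upper bound in terms of the mesh and a tail integral.

Su and Yao [16, Theorem 1.2] proved $\sigma_\pi^2(g)\to0$ for MHMC, with no rate. Their argument uses a transition density, which is available when $v\mapsto q_T(x,v)$ is a diffeomorphism. In [16, Section 7] they ask for non-asymptotic bounds. They also raise the problem of implementation, since $Q$ and $P\tilde f$ have to be estimated by further simulation. We address both questions.

### 1.3. Main results

Write $V_s(x)=\mathrm e^{s\|x\|}$. The first two assumptions are in force throughout.

**Assumption 1.1.** *The gradient $\nabla U$ is $L$-Lipschitz. Either $Lh^2T^2\le1$, or $\|\nabla U(x)\|=o(\|x\|)$ as $\|x\|\to\infty$.*

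**Assumption 1.2.** *For every $s>0$ there are $\lambda_s\in(0,1)$ and $b_s<\infty$ such that $PV_s\le\lambda_sV_s+b_s$.*

**Remark 1.1.** These assumptions cover the samplers considered in [16]. Suppose that $U\in C^3$ and that, for some $l\in(1,2]$, some $c,C>0$, and all large $\|x\|$,
$$\langle\nabla U(x),x\rangle\ge c\|x\|^l,\quad \|\nabla^jU(x)\|\le C\|x\|^{l-j}\ (j=2,3),\quad \langle\nabla^2U\,\nabla U,\nabla U\rangle(x)\ge c\|x\|^{3l-4}.\tag{1.3}$$
We quote these conditions in the form given by Durmus, Moulines and Saksman [6]. By [6], Assumption 1.2 then holds for all $h,T$ if $l<2$, and for $h<M_0/T^{3/2}$ if $l=2$, with a constant $M_0>0$. It also holds for the perturbed quadratic potentials of [16, Assumption 1.3] when $h<M_0/T$; see [16, Remark 1.1]. In the first case $\nabla U$ is sublinear. In the other two, $Lh^2T^2\le1$ once $M_0$ is taken small, as it is in [16].

The next assumption is used only where stated. It rules out harmful *resonance*, by which we mean that the end point of the trajectory does not respond to a change of momentum.

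**Assumption 1.3.** *One of the following holds.*

(a) *$Lh^2T^2\le1$, or $T=1$.*

(b) *$U\in C^2$, $\nabla^2U$ vanishes at infinity, and for every $x$ the matrix $\partial_vq_T(x,v)$ is invertible for almost every $v$.*

(c) *$U\in C^2$, $\nabla^2U$ vanishes at infinity, and $T=2$.*

If $U$ is real analytic and its Hessian vanishes at infinity, then (b) holds for all $h$ and $T$ (Proposition 5.1).

Fix $r,p>0$. We say that an allotment has *resolution* $\delta\in(0,1]$ if
$$\|a(x)-x\|\le\delta V_p(x)\quad\text{and}\quad\|a(x)\|\le\|x\|+\delta\qquad\text{for all }x.\tag{1.4}$$
The exhaustive sequences of allotments used in [12, 16] have resolution tending to zero (Remark 3.1).

Put $\|u\|_{V}=\sup|u|/V$. For locally Lipschitz $f$, let $\|f\|_{1,r}=\|f\|_{V_r}+\|\nabla f\|_{V_r}$. For general $f$, let $\operatorname{osc}_tf(x)$ be the oscillation of $f$ on the open ball of radius $t$ about $x$, and set $\omega_f(t)=\|\operatorname{osc}_tf\|_{L^2(\pi)}$.

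**Theorem 1.1.** (Non-asymptotic rate.) *There are $\theta\in(0,1]$ and $C,s,\delta_0>0$, depending only on $U,h,T,r,p$, such that the following hold for every allotment of resolution $\delta\le\delta_0$. Under Assumption 1.3 we can take $\theta=1$.*

(i) *If $\|f\|_{1,r}\le1$, then $\sigma_\pi^2(g)\le C\delta^{2\theta}$. Moreover, for all $x$ and all $k\ge1$,*
$$\mathbb E_x\Big[\Big(\frac1k\sum_{i=0}^{k-1}g(X_i)-\pi(f)\Big)^2\Big]\le \frac{C\,V_s(x)\,\delta^{2\theta}}{k}.$$

(ii) *If $f$ is Borel and $|f|\le V_r$, then, for every $t\in(0,1]$,*
$$\sigma_\pi(g)\le C\beta\log(\mathrm e+1/\beta),\qquad\text{where }\beta=\omega_f(t)+\delta^\theta/t.$$

If $f$ is continuous almost everywhere, as the proof in [16] requires, then $\omega_f(t)\to0$ as $t\to0$. Taking $t=\delta^{\theta/2}$ in (ii) thus gives a quantitative form of [16, Theorem 1.2].

The remaining results concern the *grid allotment* of small side $\varepsilon$. Its bounded cells are the cubes $y+[-\varepsilon/2,\varepsilon/2)^d$, with nodes $y\in\varepsilon\mathbb Z^d$ satisfying $\|y\|\le\log(1/\varepsilon)$. The rest of $\mathbb R^d$ is $G_0$, and $a_0$ is a lattice point of least norm in $G_0$.

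Let $\tilde f_\varepsilon$ and $g_\varepsilon$ be the output of (1.2), and let $\mathcal S_\varepsilon$ be the space of functions constant on each cell. Let $\check f_\varepsilon$ be the multilinear interpolant of $\hat f_Y$ on each lattice cube whose vertices all lie in $Y\setminus\{a_0\}$, and put $\check f_\varepsilon=\tilde f_\varepsilon$ elsewhere.

**Theorem 1.2.** (Exact asymptotics.) *Suppose that $U\in C^2$, that Assumption 1.3(a) or (b) holds, and that $\|f\|_{1,r}<\infty$. Then $\hat f$ is locally Lipschitz, and*
$$\lim_{\varepsilon\to0}\frac{\sigma_\pi^2(g_\varepsilon)}{\varepsilon^2}
=\lim_{\varepsilon\to0}\ \inf_{u\in\mathcal S_\varepsilon}\frac{\sigma_\pi^2(f+Pu-u)}{\varepsilon^2}
=\frac1{12}\int\bar\alpha(2-\bar\alpha)\|\nabla\hat f\|^2\,\mathrm d\pi.\tag{1.5}$$
*The limit is finite, and it is positive unless $f$ is constant. Furthermore, $\sigma_\pi^2(f+P\check f_\varepsilon-\check f_\varepsilon)=o(\varepsilon^2)$.*

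Thus the scheme is asymptotically optimal among step functions, while interpolating the same node values gives a strictly smaller order. The next result shows that no single exponent is valid under the hypotheses of [16] alone.

**Theorem 1.3.** (Resonance.) *Let $d=1$, $h=1$, and $T=3$. For every $\theta>0$ and every integer $n\ge1$, there are $U\in C^\infty$ satisfying (1.3) with $l=3/2$ and a compactly supported $f\in C^n$ such that*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2\theta}\inf_{u\in\mathcal S_\varepsilon}\sigma_\pi^2(f+Pu-u)=\infty.$$

By Theorem 1.1, three is the least number of steps for which this can happen.

Finally, we modify the scheme so that it is explicit and unaffected by resonance. The sampler is unchanged, but the control variate uses only the first leapfrog step. A single step from $x$ to $x'$ has acceptance probability $A(x,x')=\min\{1,\mathrm e^{-D(x,x')}\}$, where
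$$D(x,x')=U(x')-U(x)-\tfrac12\langle x'-x,\nabla U(x)+\nabla U(x')\rangle+\tfrac{h^2}8\big(\|\nabla U(x')\|^2-\|\nabla U(x)\|^2\big).$$
Put $\Gamma_u(x,x')=A(x,x')(u(x')-u(x))$. For a node $y$ of the grid allotment, let $\bar q(y,v)=a(q_1(y,v))$ if $q_1(y,v)\notin G_0$, and $\bar q(y,v)=y$ otherwise. Define a stochastic matrix on $Y$ by
$$\bar Qu(y)=u(y)+\int\Gamma_u(y,\bar q(y,v))\,\gamma(\mathrm dv).$$
Each non-zero off-diagonal entry is $A(y,y')$ times the $\mathcal N(y-\frac{h^2}2\nabla U(y),h^2I_d)$-probability of a cube. The latter is a product of univariate normal probabilities.

Let $\bar\pi$ be the invariant law of $\bar Q$. Solve $\bar u-\bar Q\bar u=f-\bar\pi(f)$ on $Y$, and extend $\bar u$ to an element of $\mathcal S_\varepsilon$. With $y=a(x)$, set
$$\bar g_\varepsilon(x,v)=\bar\pi(f)+f(x)-f(y)+\Gamma_{\bar u}(x,q_1(x,v))-\Gamma_{\bar u}(y,\bar q(y,v)).\tag{1.6}$$

**Theorem 1.4.** (An explicit estimator.) *Suppose that Assumption 1.2 holds for $P_{h,1}$ as well as for $P_{h,T}$, as it does in every case of Remark 1.1. There are $C,s,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\|f\|_{1,r}\le1$, we have $(\pi\otimes\gamma)(\bar g_\varepsilon)=\pi(f)$ and, along the chain with kernel $P_{h,T}$,*
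$$\mathbb E_x\Big[\Big(\frac1k\sum_{i=0}^{k-1}\bar g_\varepsilon(X_i,\xi_i)-\pi(f)\Big)^2\Big]\le\frac{C\,V_s(x)\,\varepsilon^2}{k}\qquad\text{for all }x\text{ and }k\ge1.$$

**Remark 1.2.** The estimator needs $U$, $\nabla U$, and $f$ once at each node. Beyond what the plain ergodic average uses, each iteration needs one further value of $U$ and no further gradient. With $\varepsilon=k^{-1/d}\log k$ there are $O(k)$ nodes, so $O(k)$ evaluations in total give mean square error $O(k^{-1-2/d}\log^2k)$. Up to the logarithm, this is the classical optimal rate for randomized integration of Lipschitz functions [2]. The count does not include the arithmetic of forming and solving the linear system.

The structure of (1.6), a one-sample estimate of $Pu-u$ corrected by a term of known conditional mean, is due to Alexopoulos, Dellaportas and Titsias [1]. They build the correction from a Gaussian approximation of $\pi$; see [10] for a version with learned transport maps. Coupling with an approximating chain goes back at least to [13], and [15] notes that the kernel in the control variate need not be the sampling kernel. The contribution of Theorem 1.4 is the grid construction and its error bound.

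Section 2 establishes the regularity of $\hat f$, which replaces the transition density of [16]. Section 3 treats the finite chains, and Section 4 contains the proofs of the four theorems. Section 5 gives examples and Section 6 lists what remains open. Three technical proofs are in the appendices.

### 1.4. Notation

Lebesgue measure is $\mu$, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_\pi$. Matrices carry the operator norm. Bounds on gradients of locally Lipschitz functions are meant almost everywhere (a.e.). For a function on $Y$, the supremum in $\|\cdot\|_V$ is over $Y$. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line, but never depend on the allotment or on a time index.

## 2. Properties of HMC

By induction, the leapfrog positions satisfy
$$q_t=x+thv-\frac{th^2}2\nabla U(x)-h^2\sum_{j=1}^{t-1}(t-j)\nabla U(q_j).\tag{2.1}$$

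**Lemma 2.1.**

(i) *The maps $q_1,\dots,q_T$ and $\Phi$ are globally Lipschitz. The function $\alpha$ is locally Lipschitz, with $\|\nabla\alpha(x,v)\|\le C(1+\|x\|+\|v\|)\alpha(x,v)$.*

(ii) *If $Lh^2T^2\le1$, then, for all $x,v,e\in\mathbb R^d$,*
$$\Big\|q_T\Big(x+e,v-\frac e{hT}\Big)-q_T(x,v)\Big\|\le\frac23\|e\|,\qquad\|q_T(x,v+e)-q_T(x,v)-hTe\|\le\frac{hT}5\|e\|.$$

(iii) *For every $R$ there is $c_R>0$ such that $P(x,\cdot)\ge c_R\,\mu(\cdot\cap\mathbb B_1)$ for all $x\in\mathbb B_R$.*

The proof is in Appendix A. The momentum shift in (ii) is the idea behind the coupling of Bou-Rabee, Eberle and Zimmer [3], and (iii) follows the topological argument of [6]. We use Harris's theorem in the following form.

**Lemma 2.2.** ([8, Theorems 1.2 and 1.3].) *Let $S$ be a Markov kernel and $V\ge1$, with $SV\le\lambda V+b$ for some $\lambda\in(0,1)$. Suppose that $S(x,\cdot)\ge c\nu$ on $\{V\le R\}$, where $\nu$ is a probability measure, $c>0$, and $R>2b/(1-\lambda)$. Then $S$ has a unique invariant law $\pi_S$, we have $\pi_S(V)\le b/(1-\lambda)$, and*
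$$\|S^ju-\pi_S(u)\|_V\le C\rho^j\|u\|_V,$$
*where $C$ and $\rho<1$ depend only on $\lambda,b,c,R$.*

By Lemma 2.1(iii), this applies to $P$ with every $V_s$. Hence $\pi(V_s)<\infty$ and $\sup_jP^jV_s\le CV_s$. For $|f|\le CV_r$ we take
$$\hat f=\sum_{j\ge0}(P^jf-\pi(f)),$$
which satisfies $\|\hat f\|_{V_r}\le C\|f\|_{V_r}$.

The central limit theorem holds for every function dominated by some $V_s$ [11, Theorem 17.0.1]. Since $P$ is reversible and geometrically ergodic, its norm $\rho_*$ on the mean-zero subspace of $L^2(\pi)$ is less than one [14]. Put $\mathcal E(e)=\|e\|_2^2-\|Pe\|_2^2$, which is unchanged when a constant is added to $e$.

**Lemma 2.3.**

(i) *If $\|f\|_{V_s}$ and $\|u\|_{V_s}$ are finite, then*
$$(1-\rho_*^2)\operatorname{Var}_\pi(\hat f-u)\le\sigma_\pi^2(f+Pu-u)=\mathcal E(\hat f-u)\le\operatorname{Var}_\pi(\hat f-u).\tag{2.2}$$

(ii) *If $|F(x,v)|\le V_s(x)V_s(v)$ and $(\pi\otimes\gamma)(F)=0$, then $\mathbb E_x\big[(\sum_{i<k}F(X_i,\xi_i))^2\big]\le CkV_{2s}(x)$.*

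*Proof.* (i) Let $e$ be $\hat f-u$ minus its mean. Then $f+Pu-u-\pi(f)=e-Pe$. The series defining the asymptotic variance telescopes to $\langle e-Pe,e+Pe\rangle_\pi=\mathcal E(e)$. The inequalities follow from $\|Pe\|_2\le\rho_*\|e\|_2$.

(ii) Let $F_i=F(X_i,\xi_i)$ and $\bar F=\int F(\cdot,v)\gamma(\mathrm dv)$. Then $\mathbb E_xF_i^2\le CV_{2s}(x)$ and $|P^j\bar F|\le C\rho^jV_s$. For $j\ge1$, the Markov property and the Cauchy–Schwarz inequality give
$$|\mathbb E_x[F_iF_{i+j}]|=|\mathbb E_x[F_i\,P^{j-1}\bar F(X_{i+1})]|\le C\rho^{j-1}V_{2s}(x).$$
Summing over $i$ and $j$ gives the claim. □

To estimate derivatives, we offset a change in $x$ by a change in $v$ and integrate by parts. This is a discrete analogue of the approximate control argument in [7]. A *shift* is a family $(B_x)$, defined for a.e. $x$, of $C^1$ maps $\mathbb R^d\to\mathbb R^{d\times d}$ such that $B_x(v)$ and $\partial_vB_x(v)$ are bounded uniformly in $(x,v)$. No regularity in $x$ is required. Its *defect* is
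$$\kappa(x,v)=\|\partial_xq_T(x,v)-\partial_vq_T(x,v)B_x(v)\|.$$

**Lemma 2.4.** *Fix a shift. Let $W$ be continuous with $0\le W\le CV_{r+1}$, and let $u$ be locally Lipschitz with $\|u\|_{V_r}<\infty$ and $\|\nabla u\|\le W$. Then $Pu$ is locally Lipschitz and, for a.e. $x$,*
$$\|\nabla Pu(x)\|\le(1-\bar\alpha(x))W(x)+\int\alpha\,\kappa\,W(q_T)\,\mathrm d\gamma+C'\|u\|_{V_r}V_{r+1}(x),\tag{2.3}$$
*where $C'$ does not depend on $u$ or $W$.*

*Proof.* The function $F=\alpha\cdot(u\circ q_T)$ is locally Lipschitz on $\mathbb R^{2d}$, and both $F$ and $\nabla F$ grow at most exponentially. So $Ku=\int F\,\mathrm d\gamma$ is locally Lipschitz. By the theorems of Rademacher and Fubini, for a.e. $x$ the maps $\alpha$, $q_T$, and $u\circ q_T$ are differentiable at $(x,v)$ for a.e. $v$. At such $x$ we may differentiate under the integral.

Let $e$ be a unit vector and $b(v)=B_x(v)e$. Gaussian integration by parts gives
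$$\partial_eKu(x)=\int DF(x,v)[e,-b(v)]\,\gamma(\mathrm dv)+\int F(x,v)\big(\langle b(v),v\rangle-\operatorname{div}b(v)\big)\,\gamma(\mathrm dv).$$
Since $W$ is continuous, the derivative of $u\circ q_T$ in the direction $(e,-b(v))$ is at most $\kappa W(q_T)$ in absolute value. By Lemma 2.1(i) and the Cauchy–Schwarz inequality, all the other terms are bounded by
$$C\int(1+\|x\|+\|v\|)\,\alpha\,|u(q_T)|\,\mathrm d\gamma\le C(1+\|x\|)\|u\|_{V_r}(PV_{2r}(x))^{1/2}\le C\|u\|_{V_r}V_{r+1}(x).$$
Finally, $\|\nabla\bar\alpha(x)\|\le C(1+\|x\|)$. The gradient of $(1-\bar\alpha)u$ is therefore at most $(1-\bar\alpha)W+C\|u\|_{V_r}V_{r+1}$ in norm. □

**Lemma 2.5.** *Under Assumption 1.3 there is a continuous $\chi\colon\mathbb R^{2d}\to[0,1]$, with $\chi(x,\cdot)\not\equiv0$ for each $x$, such that for every $\tau>0$ some shift satisfies*
$$\int(\kappa-1+\chi)_+^2(x,v)\,\gamma(\mathrm dv)\le\tau^2\qquad\text{for a.e. }x.$$

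The proof is in Appendix B. Define the weighted Hölder seminorm
$$[u]_\theta=\sup_{x\ne y}\frac{|u(x)-u(y)|}{\|x-y\|^\theta(V_{r+1}(x)+V_{r+1}(y))}.$$

**Proposition 2.1.** *There is $\theta\in(0,1]$ such that*
$$[\hat f]_\theta\le\sum_{j\ge0}[P^jf]_\theta\le C\|f\|_{1,r}.$$
*Under Assumption 1.3 this holds with $\theta=1$.*

*Proof.* Let $\|f\|_{1,r}\le1$, $V=V_{r+1}$, and $u_j=P^jf-\pi(f)$. Then $\|u_j\|_{V_r}\le C\rho^j$. Since $V$ is convex, $[u]_1\le\|\nabla u\|_V$.

The zero shift has bounded defect, and $PV\le CV$. Thus (2.3) gives $\|\nabla u_{j+1}\|_V\le\Lambda\|\nabla u_j\|_V+C$ for some $\Lambda\ge2$, and so $\|\nabla u_j\|_V\le C\Lambda^j$. It follows that
$$|u_j(x)-u_j(y)|\le C\min\{\rho^j,\Lambda^j\|x-y\|\}\,(V(x)+V(y)).$$
Hence $[u_j]_\theta\le C(\rho^{1-\theta}\Lambda^\theta)^j$, which is summable for small $\theta>0$.

Now let Assumption 1.3 hold. Choose $\lambda<1$, $b<\infty$, and a closed ball $\mathbb B$ such that $PV\le\lambda V+b\mathbf 1_{\mathbb B}$. The function $\bar\chi(x)=\int\alpha\chi\,\mathrm d\gamma$ is continuous and positive, so $N\bar\chi\ge b$ on $\mathbb B$ for some $N>0$. With $W=V+N$ we obtain
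$$(1-\bar\alpha)W+\int\alpha(1-\chi)W(q_T)\,\mathrm d\gamma\le PV+N(1-\bar\chi)\le\lambda V+N\le\frac{\lambda+N}{1+N}\,W.$$
For the shift of Lemma 2.5,
$$\int\alpha(\kappa-1+\chi)_+W(q_T)\,\mathrm d\gamma\le\tau(PW^2)^{1/2}\le C_1\tau W,$$
where $C_1$ does not depend on $\tau$. Fix $\tau$ so that $\lambda'=(\lambda+N)/(1+N)+C_1\tau<1$. Applying (2.3) with a multiple of $W$ gives
$$\|\nabla u_{j+1}\|_W\le\lambda'\|\nabla u_j\|_W+C\rho^j.$$
So $\sum_j\|\nabla u_j\|_W\le C$. As $W\le(1+N)V$, the result follows with $\theta=1$. □

## 3. Approximation scheme for variance reduction

**Remark 3.1.** We record the resolution of the allotments mentioned above.

An allotment with $V_r$-mesh $\delta_n$ and $V_r$-radius $\mathrm{rad}_n$, in the sense of [16, Definition 3.1], satisfies $\|a(x)\|\le\|x\|+\delta_n/r$ everywhere and $\|a(x)-x\|\le\delta_n$ outside $G_0$. On $G_0$ we have $V_r\ge\mathrm{rad}_n$, and hence $2\|x\|\le V_1(x)\le V_{r+1}(x)/\mathrm{rad}_n$. So (1.4) holds with $p=r+1$ and $\delta=(1+1/r)\delta_n+1/\mathrm{rad}_n$.

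For the grid allotment, put $R=\log(1/\varepsilon)$. Then
$$\|y\|\le R+\varepsilon\quad(y\in Y),\qquad\|x\|\ge R-\sqrt d\,\varepsilon\quad(x\in G_0).\tag{3.1}$$
The same argument gives resolution $C\varepsilon$ with $p=2$.

As in [12], the first step is a stability bound that is uniform over allotments.

**Lemma 3.1.** *Fix $s>0$. For all allotments of sufficiently small resolution, $Q$ has a unique invariant law $\hat\pi$, with $\hat\pi(V_s)\le C$ and $\|Q^ju-\hat\pi(u)\|_{V_s}\le C\rho^j\|u\|_{V_s}$. Consequently, if $w-Qw=\zeta+c_0$ on $Y$ for a constant $c_0$, then*
$$|c_0|+\|w-\hat\pi(w)\|_{V_s}\le C\|\zeta\|_{V_s}.\tag{3.2}$$
*Under the hypothesis of Theorem 1.4, the same is true of $(\bar Q,\bar\pi)$ for small $\varepsilon$.*

*Proof.* On $Y$ we have $Qu=P(u\circ a)$. By (1.4), $QV_s\le\mathrm e^{s\delta}(\lambda_sV_s+b_s)$, which is a uniform drift condition for small $\delta$. By Lemma 2.1(iii), for every fixed $R_0$,
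$$Q(y,\cdot)\ge c_{R_0}\,\mu(\mathbb B_1\cap a^{-1}(\cdot)),\qquad y\in Y\cap\mathbb B_{R_0}.\tag{3.3}$$
The mass of the right side does not depend on the allotment, so Lemma 2.2 applies with uniform constants. For (3.2), note that $c_0=-\hat\pi(\zeta)$ and $w-\hat\pi(w)=\sum_jQ^j(\zeta-\hat\pi(\zeta))$.

A bound of the form (3.3) also holds for $\bar Q$ once $\mathbb B_1\cap G_0=\varnothing$. Indeed, $A$ and the Gaussian density of $q_1(y,\cdot)$ are bounded below on compact sets.

For the drift of $\bar Q$, put
$$J(y,x')=A(y,x')V_s(x')+(1-A(y,x'))V_s(y).$$
With $x'=q_1(y,v)$ and $y'=\bar q(y,v)$, we have $P_{h,1}V_s(y)=\int J(y,x')\,\mathrm d\gamma$ and $\bar QV_s(y)=\int J(y,y')\,\mathrm d\gamma$.

If $x'\in G_0$, then (3.1) gives $\|y\|\le\|x'\|+C\varepsilon$, and so $J(y,y')=V_s(y)\le\mathrm e^{C\varepsilon}J(y,x')$. Otherwise $\|x'-y'\|\le C\varepsilon$, and the three points $y,x',y'$ have norm at most $CR$. Since
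$$\|\nabla\log A(x,x')\|\le C(1+\|x\|+\|x'\|),\tag{3.4}$$
both $A(y,y')/A(y,x')$ and $V_s(y')/V_s(x')$ are then $1+O(\varepsilon R)$. Combining the two cases,
$$\bar QV_s\le(1+C\varepsilon R)P_{h,1}V_s+C\varepsilon R\,V_s.$$
As $\varepsilon R\to0$, this is a uniform drift condition, and we conclude as before. □

From now on $\theta$ is the exponent of Proposition 2.1.

**Proposition 3.1.** *Let $s=r+1+p$ and $\|f\|_{1,r}\le1$, and let the resolution $\delta$ be small enough. Put $z=\hat f-\hat f\circ a$ and $w=\hat f|_Y-\hat f_Y$, choosing the additive constant in $\hat f_Y$ so that $\hat\pi(w)=0$. Then $\hat f-\tilde f=z+w\circ a$, and*
$$\|z\|_{V_s}\le C\delta^\theta,\qquad\|w\|_{V_{s'}}\le C\|Kz\|_{V_{s'}}\quad(s'=s,\ s+1).\tag{3.5}$$
*Moreover,*
$$\sup_{j\ge0}\|(Q^jf)\circ a-P^jf\|_{V_s}\le C\delta^\theta.\tag{3.6}$$

*Proof.* By (1.4), composition with $a$ is bounded in each weighted norm, and
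$$\|u-u\circ a\|_{V_s}\le C\delta^\theta[u]_\theta.\tag{3.7}$$
Together with Proposition 2.1, this bounds $z$.

Since $z$ vanishes on $Y$, we have $Pz=Kz$ there. Thus, on $Y$,
$$\hat f-Q\hat f=\hat f-P\hat f+Pz=f-\pi(f)+Kz.$$
Subtracting the equation for $\hat f_Y$ gives $w-Qw=Kz+\hat\pi(f)-\pi(f)$. Now (3.2) bounds $w$.

For (3.6), put $u_i=P^if$. Telescoping gives, on $Y$,
$$Q^jf-u_j=\sum_{i<j}Q^{j-1-i}\big[P(u_i\circ a-u_i)|_Y\big].$$
The powers of $Q$ are uniformly bounded in the $V_s$-norm. By (3.7) and Proposition 2.1, the sum therefore has norm at most $C\delta^\theta$. Compose with $a$ and apply (3.7) to $u_j$. □

## 4. Proofs of main results

*Proof of Theorem 1.1.* (i) Let $s$ be as in Proposition 3.1 and $e=\hat f-\tilde f$. Since $KV_s\le PV_s\le CV_s$, (3.5) gives $\|e\|_{V_s}\le C\delta^\theta$. The variance bound follows from (2.2). Also $|g-\pi(f)|=|e-Pe|\le C\delta^\theta V_s$. Lemma 2.3(ii) then gives the mean square bound, with $2s$ in place of $s$.

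(ii) Fix a smooth probability density supported in the open unit ball, and let $\vartheta$ be its rescaling to radius $t/3$. Put
$$f_1=f*\vartheta,\qquad f_2=f-f_1,\qquad f_3=(\operatorname{osc}_{2t/3}f)*\vartheta.$$
Then $\|f_1\|_{1,r}+\|f_3\|_{1,r}\le C/t$ and $\|f_2\|_{V_r}\le C$. Moreover,
$$|f_2|\le\operatorname{osc}_{t/3}f\le f_3\le\operatorname{osc}_tf.$$
The scheme is linear in $f$, so (2.2) and part (i) give
$$\sigma_\pi(g)\le C\delta^\theta/t+\|\hat f_2\|_2+\|\tilde f_2\|_2,\qquad\tilde f_2=\sum_{j\ge0}\big(Q^jf_2-\hat\pi(f_2)\big)\circ a.$$
The spectral gap gives $\|\hat f_2\|_2\le C\|f_2\|_2\le C\omega_f(t)$. By positivity of $Q$ and (3.6),
$$\|(Q^jf_2)\circ a\|_2\le\|(Q^jf_3)\circ a\|_2\le\|P^jf_3\|_2+C\delta^\theta/t\le C\beta.$$
Letting $j\to\infty$ shows that $|\hat\pi(f_2)|\le C\beta$ as well. Combining these bounds with Lemma 3.1, we get
$$\|\tilde f_2\|_2\le C\sum_{j\ge0}\min\{\beta,\rho^j\}\le C\beta\log(\mathrm e+1/\beta).\qquad\square$$

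The exact constant rests on the fact that accepted moves average out oscillations on the scale of a cell. The following lemma is proved in Appendix C.

**Lemma 4.1.** *Suppose that $U\in C^2$ and that Assumption 1.3(a) or (b) holds. If $\sup_n\|\zeta_n\|_{V_s}<\infty$ and $\int\phi\,\zeta_n\,\mathrm d\mu\to0$ for every $\phi\in C_c(\mathbb R^d)$, then $\|K\zeta_n\|_{V_{s+1}}\to0$.*

*Proof of Theorem 1.2.* Here $\theta=1$, so $\hat f$ is locally Lipschitz with $\|\nabla\hat f\|\le CV_{r+1}$. We use $z$, $w$, and $s$ from Proposition 3.1.

Let $\psi\colon\mathbb R^d\to\mathbb R^d$ be the $\mathbb Z^d$-periodic map equal to the identity on $[-\frac12,\frac12)^d$, and put $\psi_\varepsilon(x)=\psi(x/\varepsilon)$. Over a period, $\psi$ has mean zero and $\psi\psi^\top$ has mean $I_d/12$. By periodic averaging, for every $\phi\in L^1(\mu)$,
$$\int\phi\,\psi_\varepsilon\,\mathrm d\mu\to0,\qquad\int\phi\,\psi_\varepsilon\psi_\varepsilon^\top\,\mathrm d\mu\to\frac{I_d}{12}\int\phi\,\mathrm d\mu.\tag{4.1}$$

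*Step 1: the leading error.* Outside $G_0$ we have $a(x)=x-\varepsilon\psi_\varepsilon(x)$. Hence
$$z/\varepsilon-\langle\nabla\hat f,\psi_\varepsilon\rangle\to0\tag{4.2}$$
at every point where $\hat f$ is differentiable. The left side is dominated by $CV_s$, so the convergence also holds in $L^2(\pi)$ and locally in $L^1(\mu)$.

By (4.1), Lemma 4.1 applies to both $z/\varepsilon$ and $(1-\bar\alpha)z/\varepsilon$. With (3.5), this gives
$$\|w\|_{V_{s+1}}=o(\varepsilon).\tag{4.3}$$
It also gives, in $L^2(\pi)$,
$$Pz=(1-\bar\alpha)z+o(\varepsilon),\qquad P^2z=(1-\bar\alpha)^2z+o(\varepsilon).\tag{4.4}$$
Since $\|z\|_2=O(\varepsilon)$, it follows that
$$\sigma_\pi^2(g_\varepsilon)=\mathcal E(z+w\circ a)=\mathcal E(z)+o(\varepsilon^2)=\int\bar\alpha(2-\bar\alpha)z^2\,\mathrm d\pi+o(\varepsilon^2).$$
Now (4.2) and (4.1) identify the first limit in (1.5). As $\bar\alpha>0$, the limit vanishes only if $\hat f$ is constant, in which case $f$ is constant.

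*Step 2: optimality among step functions.* Let $\Pi_\varepsilon$ be the orthogonal projection of $L^2(\pi)$ onto $\mathcal S_\varepsilon$. We claim that $\Pi_\varepsilon\langle\phi,\psi_\varepsilon\rangle\to0$ in $L^2(\pi)$ for every $\phi\in L^2(\pi;\mathbb R^d)$. For continuous $\phi$ of compact support, this holds because $\psi_\varepsilon$ has zero Lebesgue integral on each cube, $\phi\pi$ is uniformly continuous, and $\pi$ is locally bounded below. The general case follows by density.

By (4.2) and (4.4),
$$z-P^2z=\varepsilon\,\bar\alpha(2-\bar\alpha)\langle\nabla\hat f,\psi_\varepsilon\rangle+o(\varepsilon).$$
Hence $\eta_\varepsilon:=\|\Pi_\varepsilon(z-P^2z)\|_2=o(\varepsilon)$.

For any $u\in\mathcal S_\varepsilon$, we can write $\hat f-u=z+u'+\text{constant}$, with $u'\in\mathcal S_\varepsilon$ and $\pi(u')=0$. Then
$$\begin{aligned}\mathcal E(\hat f-u)&=\mathcal E(z)+2\langle z-P^2z,u'\rangle_\pi+\mathcal E(u')\\&\ge\mathcal E(z)-2\eta_\varepsilon\|u'\|_2+(1-\rho_*^2)\|u'\|_2^2\ \ge\ \mathcal E(z)-\frac{\eta_\varepsilon^2}{1-\rho_*^2}.\end{aligned}$$
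This bound is uniform in $u$. Since $\tilde f_\varepsilon\in\mathcal S_\varepsilon$, the two limits in (1.5) agree.

*Step 3: interpolation.* Let $\mathcal I$ be the linear operator with $\check f_\varepsilon=\mathcal I\hat f_Y$. The value $\mathcal Iu(x)$ is a convex combination of values $u(y)$ at nodes satisfying $\|y-x\|\le C\varepsilon V_2(x)$ and $\|y\|\le\|x\|+C\varepsilon$. Therefore $|\hat f-\mathcal I\hat f|\le C\varepsilon V_s$, and $\|\mathcal Iw\|_2=o(\varepsilon)$ by (4.3).

For fixed $x$ and small $\varepsilon$, the operator $\mathcal I$ reproduces affine functions at $x$. So $(\hat f-\mathcal I\hat f)(x)=o(\varepsilon)$ wherever $\hat f$ is differentiable. By dominated convergence,
$$\hat f-\check f_\varepsilon=(\hat f-\mathcal I\hat f)+\mathcal Iw=o(\varepsilon)\quad\text{in }L^2(\pi),$$
and (2.2) completes the proof. □

*Proof of Theorem 1.3.* We construct a sampler which follows a deterministic expanding map with a probability that does not depend on the rate of expansion.

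*Step 1: the potential.* Let $M=5N+1$, where the integer $N\ge1$ is chosen at the end. Let $\varsigma$ be a smooth $5$-periodic function with $\varsigma(t)=t$ on $[-2,2]$. Choose $U\in C^\infty(\mathbb R)$ such that $U'=0$ on $[-1,1]$, $U'(x)=\frac32\operatorname{sgn}(x)|x|^{1/2}$ for $|x|\ge30$, and $F(x)=2x-U'(x)$ satisfies
$$F(x)=20+\frac{x-10}M\quad\text{on }[9,11],\qquad F(x)=10+\varsigma(M(x-20))\quad\text{on }[18,22].$$
Then (1.3) holds with $l=3/2$, and hence so do Assumptions 1.1 and 1.2.

The intervals $I_j=\{x:|Mx-5j|\le1\}$, $|j|\le N$, are disjoint subsets of $[-1,1]$. Define $S(x)=5j-Mx$ on $I_j$, so that $S$ maps each $I_j$ onto $[-1,1]$.

Let $x\in I_j$, and let $v$ be such that $q_1=x+v\in[9,11]$. The leapfrog recursion is $q_{t+1}=F(q_t)-q_{t-1}$. It gives
$$q_2=20+\frac{q_1-10}M-x\in[18,22],\qquad M(q_2-20)=q_1-10+S(x)-5j.$$
Since $|q_1-10+S(x)|\le2$, we obtain
$$q_3=10+\big(q_1-10+S(x)\big)-q_1=S(x).$$
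The final momentum is $q_3-q_2\in[-23,23]$, and $U(q_3)=U(x)$. So $\alpha(x,v)\ge\mathrm e^{-23^2/2}$. The momenta $v$ under consideration form an interval of length two inside $[8,12]$. Hence there is an absolute constant $p_0\in(0,1)$, independent of $M$, such that
$$P(x,\{S(x)\})\ge p_0\qquad\text{for all }x\in\textstyle\bigcup_jI_j.\tag{4.5}$$

*Step 2: a lower bound at one scale.* In this step the constants may depend on $M$ and $n$, but not on $k$. Put $p_1=p_0\sqrt{2/5}$ and, for large $k$,
$$\varepsilon=M^{-k},\qquad\eta=p_1^{4k}.$$
Let $f_k$ be smooth, with $\mathbf 1_{[-\eta,\eta]}\le f_k\le\mathbf 1_{[-2\eta,2\eta]}$ and $\|f_k\|_{C^n}\le C\eta^{-n}$.

The domain of $S^k$ consists of $(2N+1)^k$ disjoint intervals of length $2\varepsilon$, each mapped affinely onto $[-1,1]$. Let $E$ be the subset of this domain on which $|S^k|\le\eta$. Then
$$\mu(E)=2\eta\Big(\frac{2N+1}{M}\Big)^k\ge\eta\Big(\frac25\Big)^k.$$
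By (4.5), $P^kf_k\ge p_0^k$ on $E$. We also have $P^jf_k\ge0$ and $\pi(f_k)\le C\eta$. With Lemma 2.2, this gives, on $[-1,1]$ and for all $j$,
$$P^jf_k-\pi(f_k)\ge-C\min\{\eta,\rho^j\}\ge-C\eta^{1/2}\rho^{j/2}.$$
Summing over $j$, and using the spectral gap for the second bound, we get
$$\hat f_k\ge p_0^k-C\eta^{1/2}\quad\text{on }E,\qquad\|\hat f_k\|_2\le C\eta^{1/2}.\tag{4.6}$$

Let $\phi\in\mathcal S_\varepsilon$ equal the Lebesgue average of $\mathbf 1_E$ on each bounded cell, and zero on $G_0$. A bounded cell meets at most two of the intervals above, so $0\le\phi\le4\eta$ and $\int\phi^2\,\mathrm d\mu\le4\eta\mu(E)$. The function $\mathbf 1_E-\phi$ is Lebesgue-orthogonal to $\mathcal S_\varepsilon$ and has $L^2(\mu)$-norm at most $\mu(E)^{1/2}$. It is supported in $[-2,2]$, where $\pi$ is bounded below.

Define $\mathcal N_k(f)=\inf_{u\in\mathcal S_\varepsilon}\sigma_\pi(f+Pu-u)$. By (2.2), the Cauchy–Schwarz inequality, and (4.6),
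$$\mathcal N_k(f_k)\ge c\,\mu(E)^{-1/2}\int\hat f_k(\mathbf 1_E-\phi)\,\mathrm d\mu\ge c\big[(p_0^k-C\eta^{1/2})\mu(E)^{1/2}-C\eta\big].$$
Here $\eta^{1/2}=o(p_0^k)$, $p_0^k\mu(E)^{1/2}\ge p_1^{3k}$, and $\eta=o(p_1^{3k})$. So, for large $k$,
$$\mathcal N_k(f_k)\ge c\,p_1^{3k}\ge c'\,p_1^{(3+4n)k}\|f_k\|_{C^n}.$$

*Step 3: a single test function.* Choose $N$ so that $M^\theta p_1^{3+4n}>1$, which is possible because $p_1$ is absolute. By (2.2), the maps $M^{k\theta}\mathcal N_k$ are continuous seminorms on the Banach space of $C^n$ functions supported in $[-1,1]$. By Step 2 they are not uniformly bounded on the unit ball. The Banach–Steinhaus theorem gives an $f$ with $\sup_kM^{k\theta}\mathcal N_k(f)=\infty$, as required. □

*Proof of Theorem 1.4.* Write $P_1=P_{h,1}$, so that $P_1u(x)-u(x)=\int\Gamma_u(x,q_1(x,v))\,\gamma(\mathrm dv)$. By Lemma 3.1, $\bar\pi$ and $\bar u$ are well defined for small $\varepsilon$, the latter up to a constant. Since $\bar Q\bar u-\bar u=\bar\pi(f)-f$ on $Y$, integrating (1.6) gives
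$$\int\bar g_\varepsilon(x,v)\,\gamma(\mathrm dv)=f(x)+P_1\bar u(x)-\bar u(x).$$
As $P_1$ preserves $\pi$, this proves $(\pi\otimes\gamma)(\bar g_\varepsilon)=\pi(f)$.

Put $y=a(x)$, $x'=q_1(x,v)$, and $y'=\bar q(y,v)$. All four points $x,y,x',y'$ have norm at most $C(1+\|x\|+\|v\|)$. Write $O_*(\varepsilon)$ for any quantity bounded by $C\varepsilon\,\mathrm e^{C(\|x\|+\|v\|)}$. We claim that
$$\|x-y\|+\|x'-y'\|=O_*(\varepsilon).\tag{4.7}$$
For $x-y$ this is (1.4). If $q_1(y,v)\notin G_0$, then $\|x'-y'\|\le C\|x-y\|+C\varepsilon$. Otherwise (3.1) gives $1\le C\varepsilon\,\mathrm e^{\|q_1(y,v)\|}=O_*(\varepsilon)$, and the bound on the norms suffices.

Let $\varphi$ solve the Poisson equation for $P_1$ and $f$. Assumption 1.3(a) holds for $P_1$, so Proposition 2.1 gives $|\varphi|+\|\nabla\varphi\|\le CV_{r+1}$. By (3.4), the gradient of $\Gamma_\varphi$ grows at most exponentially. Hence (4.7) yields
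$$\Gamma_\varphi(x,x')-\Gamma_\varphi(y,y')=O_*(\varepsilon).\tag{4.8}$$

Take $x\in Y$ in (4.8) and integrate over $v$. This gives $|P_1\varphi-\bar Q\varphi|\le C\varepsilon V_s$ on $Y$, for some fixed $s$. On $Y$ we also have
$$(I-\bar Q)(\varphi-\bar u)=(P_1\varphi-\bar Q\varphi)+\bar\pi(f)-\pi(f).$$
By (3.2), $|\bar\pi(f)-\pi(f)|\le C\varepsilon$ and, after adding a constant to $\bar u$, $|\varphi-\bar u|\le C\varepsilon V_s$ on $Y$. By (3.7), the last bound extends to $\mathbb R^d$ after increasing $s$.

It follows that $\Gamma_{\bar u}-\Gamma_\varphi$ is $O_*(\varepsilon)$ at both $(x,x')$ and $(y,y')$. Inserting this, (4.7), and (4.8) into (1.6), we get $\bar g_\varepsilon(x,v)-\pi(f)=O_*(\varepsilon)$. Lemma 2.3(ii), applied to the chain with kernel $P_{h,T}$, completes the proof. □

## 5. Applications

### 5.1. Short trajectories

The Bayesian linear inverse problem and the two-component Gaussian mixture of [16, Section 5] have smooth potentials with bounded Hessians. By [16, Propositions 5.1 and 5.2] and Remark 1.1, they satisfy Assumption 1.2 for small $h$. If also $Lh^2T^2\le1$, then Theorems 1.1, 1.2, and 1.4 all apply, with $\theta=1$. In particular, for every non-constant polynomial $f$, the variance $\sigma_\pi^2(g_\varepsilon)$ is of exact order $\varepsilon^2$.

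### 5.2. Analytic potentials with subquadratic growth

**Proposition 5.1.** *If $U$ is real analytic and $\nabla^2U$ vanishes at infinity, then Assumption 1.3(b) holds for all $h>0$ and $T\ge1$.*

*Proof.* Fix $x$ and let $\|v\|\to\infty$. The gradient of $U$ is sublinear, so (2.1) gives $q_j=jhv+o(\|v\|)$. Thus $\nabla^2U(q_j)\to0$ for $j\ge1$. Differentiating (2.1) shows that $\partial_vq_T\to hTI_d$. The analytic function $v\mapsto\det\partial_vq_T(x,v)$ is therefore not identically zero, and its zero set is null. □

For example, $U(x)=(1+\|x\|^2)^{l/2}$ with $1<l<2$ is analytic and satisfies (1.3). For this target, (1.5) holds for every step size and every number of steps.

## 6. Discussion

For Lipschitz test functions, Theorems 1.1–1.3 answer the question about the rate in [16]. The decay is always polynomial, it is quadratic in the absence of resonance, and no positive exponent is valid for all the samplers considered there. Theorem 1.4 removes the inner simulation and restores the quadratic rate for all of them.

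Some questions remain. We do not claim that the bound for discontinuous $f$ in Theorem 1.1(ii) is sharp, and we have not determined the exact order of the variance after interpolation. Our constants depend on the dimension, and the grid has of order $(\varepsilon^{-1}\log(1/\varepsilon))^d$ cells. Like the original scheme, the estimators studied here are therefore suited to low-dimensional problems.

## Appendix A. Proof of Lemma 2.1

*Proof.* (i) A leapfrog step is a composition of Lipschitz maps. Since $\nabla H$ grows at most linearly, so does the gradient of $\log\alpha=-(H\circ\Phi-H)_+$.

(ii) We may assume $e\ne0$. Put $d_t=q_t(x+e,v-e/(hT))-q_t(x,v)$ and
$$\Delta=\max_{1\le t\le T}\frac{\|d_t-(1-t/T)e\|}{\|e\|}.$$
By (2.1),
$$\Delta\le Lh^2\Big[\frac T2+\sum_{j=1}^{T-1}(T-j)\Big(1-\frac jT+\Delta\Big)\Big]\le\frac{2T^2+1}{6T^2}+\frac{T-1}{2T}\Delta.$$
So $\Delta\le(2T^2+1)/(3T(T+1))\le2/3$, and $t=T$ gives the first inequality.

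For the second, let
$$\Delta'=\max_{1\le t\le T}\frac{\|q_t(x,v+e)-q_t(x,v)-th\,e\|}{th\|e\|}.$$
Since $\sum_{j<t}(t-j)j=t(t^2-1)/6$, (2.1) gives $\Delta'\le(1+\Delta')/6$. Hence $\Delta'\le1/5$.

(iii) There is $R'$ such that $1+\|q_T(x,v)-hTv\|\le hTR'$ on $\mathbb B_R\times\mathbb B_{R'}$. If $Lh^2T^2\le1$, this follows from (ii). If $\nabla U$ is sublinear, it follows from (2.1) and (i).

For $x\in\mathbb B_R$ and $y\in\mathbb B_1$, the continuous map $v\mapsto v+(y-q_T(x,v))/(hT)$ thus sends $\mathbb B_{R'}$ into itself. By Brouwer's theorem, $q_T(x,v)=y$ for some $v\in\mathbb B_{R'}$. If $\Lambda$ is a Lipschitz constant of $q_T$, it follows that, for every Borel set $E$,
$$\mu\{v\in\mathbb B_{R'}:q_T(x,v)\in E\}\ge\Lambda^{-d}\mu(E\cap\mathbb B_1).$$
Both $\alpha$ and the Gaussian density are bounded below on $\mathbb B_R\times\mathbb B_{R'}$, which proves the claim. □

## Appendix B. Proof of Lemma 2.5

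*Proof.* In cases (a) and (b) we take $\chi\equiv1/3$.

(a) If $Lh^2T^2\le1$, take $B_x=I_d/(hT)$. Then $\kappa\le2/3$ by Lemma 2.1(ii). If $T=1$, take $B_x=h^{-1}(I_d-\frac{h^2}2\nabla^2U(x))$ wherever the Hessian exists. Then $\kappa=0$.

(b) We construct a shift with $\int\kappa^2\,\mathrm d\gamma<\tau^2$ for all $x$. For fixed $v$, as $\|x\|\to\infty$, (2.1) gives $q_j=x+o(\|x\|)$, so $\nabla^2U(q_j)\to0$. Differentiating (2.1), we get $\partial_xq_T\to I_d$ and $\partial_vq_T\to hTI_d$. By bounded convergence, the choice $B_x=I_d/(hT)$ works outside some closed ball.

Let $x_0$ be a point of that ball. The set $O$ of $v$ for which $\partial_vq_T(x_0,v)$ is invertible is open and has full measure. For $\phi\in C_c(O)$ with $0\le\phi\le1$, the matrix field
$$\phi(v)\,\partial_vq_T(x_0,v)^{-1}\partial_xq_T(x_0,v)$$
is continuous and compactly supported. Its defect at $x_0$ is at most $C(1-\phi)$.

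Take $\phi=1$ on a compact set of nearly full $\gamma$-measure, and approximate the field uniformly by a smooth compactly supported field $B$. In this way we obtain $\int\kappa(x_0,v)^2\,\gamma(\mathrm dv)<\tau^2$. The derivatives of $q_T$ are bounded and continuous, so the same $B$ works in a neighbourhood of $x_0$. Finitely many such neighbourhoods cover the ball. The resulting family uses only finitely many fields, and is therefore a shift.

(c) Choose a non-zero $\chi_0\in C_c^\infty(\mathbb R^d)$ with $0\le\chi_0\le\frac12$, supported where $h^2\|\nabla^2U\|\le1$. Put $\chi=\chi_0\circ q_1$. Since $v\mapsto q_1(x,v)$ is onto, $\chi(x,\cdot)\not\equiv0$. Take
$$B_x(v)=h^{-1}\Big(I_d-\frac{h^2}2\nabla^2U(x)-\chi(x,v)I_d\Big).$$
This is a shift, and $\partial_xq_1-\partial_vq_1B_x=\chi I_d$. Since $q_2=2q_1-h^2\nabla U(q_1)-x$,
$$\kappa=\|(2\chi-1)I_d-\chi h^2\nabla^2U(q_1)\|\le(1-2\chi)+\chi=1-\chi.\qquad\square$$

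## Appendix C. Proof of Lemma 4.1

*Proof.* We have $|K\zeta_n|\le CV_s$, and $V_s/V_{s+1}$ vanishes at infinity. So it suffices to show that $K\zeta_n(x_n)\to0$ whenever $x_n\to x$; applied to subsequences, this gives locally uniform convergence.

The matrix $\partial_vq_T(x,v)$ is invertible for a.e. $v$. In case (a) this follows from Lemma 2.1(ii), or from $\partial_vq_1=hI_d$. Given $\tau>0$, choose a compact set $E$ of such $v$ with $\gamma(E)>1-\tau$.

By the inverse function theorem, there are open balls $O_1,\dots,O_J$ covering $E$, and an open neighbourhood $O$ of $x$, such that $(x',v)\mapsto(x',q_T(x',v))$ is a $C^1$ diffeomorphism of each $O\times O_j$ onto its image. Choose non-negative $\phi_j\in C_c(O_j)$ with $\sum_j\phi_j\le1$ and with equality on $E$. A change of variables gives
$$\int\phi_j(v)\,\alpha(x',v)\,\zeta_n(q_T(x',v))\,\gamma(\mathrm dv)=\int k_j(x',y)\,\zeta_n(y)\,\mathrm dy.$$
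For $x'$ in a compact neighbourhood of $x$ contained in $O$, the function $k_j$ is jointly continuous and vanishes for $y$ outside a fixed compact set. Thus $k_j(x_n,\cdot)\to k_j(x,\cdot)$ uniformly. By the hypothesis on $\zeta_n$, each of these integrals tends to zero at $x'=x_n$.

By the Cauchy–Schwarz inequality, the remaining part of $K\zeta_n(x_n)$ is at most $C\tau^{1/2}(PV_{2s}(x_n))^{1/2}$ in absolute value. Let $n\to\infty$ and then $\tau\to0$. □
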